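# Landmarks as features: On margins, dimension, and the cost of the kernel matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** Balcan, Blum and Vempala showed that a kernel with margin $\gamma$ can be turned into explicit features with error $\varepsilon$ by comparing each example with $O(N)$ unlabeled landmarks, where $N=1/(\varepsilon\gamma^2)$. To keep the margin, or to reduce the dimension to $\tilde O(1/\gamma^2)$, they first compute all $\Theta(N^2)$ kernel values among the landmarks. We ask how much of this matrix is needed. We consider every label-free construction that reads $q$ entries in advance, and then maps an example by an arbitrary function of the example and its kernel values with the landmarks. For $\varepsilon$ and $\gamma$ below absolute constants, margin $\gamma/4$ requires $q=\Omega(N^2)$, so the original construction is optimal. For $\varepsilon\le 1/\mathrm{polylog}\,N$, dimension $\tilde O(1/\gamma^2)$ with any inverse-polynomial margin requires $q=\tilde\Omega(N^2)$. With no margin requirement, dimension $\mathrm{polylog}(1/\varepsilon)$ still requires $q=\tilde\Omega(1/\varepsilon^2)$. We also determine what a smaller budget achieves when error is measured by hinge loss. With polynomially many landmarks, $\varepsilon\le 1/30$ and $\gamma\le c/\log N$, the best possible margin for $N\le q\le N^2$ is $\tilde\Theta(\varepsilon\gamma^3\sqrt q)$.

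## 1. Introduction

A kernel and a supply of unlabeled data are enough to generate features. Suppose a learning problem has margin $\gamma$ under a kernel $K$, and write $N=1/(\varepsilon\gamma^2)$. Balcan, Blum and Vempala (2006) draw $m=O(N)$ unlabeled *landmarks* $x_1,\dots,x_m$ and analyze three mappings. The first is

$$F_1(x)=(K(x,x_1),\dots,K(x,x_m)),$$

which preserves separability up to error $\varepsilon$. The second, $F_2$, orthogonalizes $F_1$ using the matrix $(K(x_i,x_j))_{i,j}$, and has margin $\gamma/2$. The third, $F_3$, is a random projection of $F_2$, and has margin $\gamma/4$ in dimension $O(\gamma^{-2}\log(1/\varepsilon))$.

The mapping $F_1$ needs no kernel calls to set up, whereas $F_2$ and $F_3$ need $\Theta(N^2)$. Our question is whether this expense can be avoided. One might try to sample the matrix, to explore it adaptively, or to replace orthogonalization by a nonlinear operation such as thresholding or hashing the coordinates of $F_1(x)$.

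We allow all of these. A construction may draw any number of landmarks and adaptively read $q$ entries of their kernel matrix. It then outputs a mapping $F(x)=g(x,F_1(x))$, where $g$ is arbitrary. The restriction, which $F_1$, $F_2$ and $F_3$ all obey, is that landmarks are compared with one another only before $x$ arrives. For $\gamma\le 1/4$ we prove the following.

- **Margin.** If $\varepsilon$ is below an absolute constant, error $\varepsilon$ at margin $\gamma/4$ requires $q=\Omega(1/(\varepsilon^2\gamma^4))$, in any dimension (Theorem 1). This matches $F_2$ and $F_3$ up to a constant factor.
- **Dimension.** If $\varepsilon\le 1/\mathrm{polylog}\,N$, dimension $\tilde O(1/\gamma^2)$ requires $q=\tilde\Omega(1/(\varepsilon^2\gamma^4))$, even when the margin may fall to $1/\mathrm{poly}(N)$ (Theorem 2). If no margin is required, dimension $\mathrm{polylog}(1/\varepsilon)$ requires $q=\tilde\Omega(1/\varepsilon^2)$ (Theorem 3).
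- **Smaller budgets.** For $N\le q\le N^2$, there is a mapping with hinge loss $\varepsilon$ at margin $\tilde\Omega(\varepsilon\gamma^3\sqrt q)$ (Theorem 4). This is optimal up to logarithmic factors among constructions with $\mathrm{poly}(N)$ landmarks, provided $\varepsilon\le1/30$ and $\gamma\le c/\log N$ (Theorem 5). Under the same conditions, the best margin with $q=0$ is $\tilde\Theta(\gamma^2\sqrt\varepsilon)$.

The obstruction is easy to picture. Suppose $x$ belongs to a small cluster that determines its label and to a much larger cluster that does not, and that $x$ is equally similar to the members of both. Then $F_1(x)$ shows only the union of the two clusters. To tell them apart, one must compare the neighbors of $x$ with each other. If similar pairs are rare, doing this in advance for most $x$ means reading much of the matrix.

### 1.1. Relation to similarity functions and kernel query bounds

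Srebro (2007) and Balcan, Blum and Srebro (2008) determined the margin lost when a kernel is used directly as a similarity function. Their lower bounds concern the fixed mapping $F_1$, under a different normalization. Ours concern every function of $F_1$ that can be found with $q$ calls.

Cesa-Bianchi et al. (2015), Musco and Woodruff (2017) and Fernández et al. (2019) prove query lower bounds for kernel learning, low-rank approximation, ridge regression and clustering. Our Lemma 2 hides a sparse structure in the same spirit. In those problems, however, every kernel value is charged, while here each example receives its entire row for free. A kernel that indicates membership in disjoint clusters is therefore easy in our model, since an example can read off the first landmark in its cluster. The main work below is to show that the free row does not suffice.

The mapping $F_2$ is the Nyström mapping (Williams and Seeger, 2001), and our upper bound uses a standard spectral estimate for it (Bach, 2013; Musco and Musco, 2017). Kpotufe and Sriperumbudur (2020) give a mapping that avoids inverting the kernel matrix but still reads it.

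### 1.2. Interpretation

Given labels, the kernel Perceptron reaches error $\varepsilon$ with $O(N)$ examples and at most $1/\gamma^2$ support vectors (Freund and Schapire, 1999), hence with $O(1/(\varepsilon\gamma^4))$ kernel calls. By Theorem 1, preparing a margin-preserving landmark mapping without labels costs a factor $\Omega(1/\varepsilon)$ more than learning the target.

### 1.3. Outline of this paper

Section 2 defines the model. Section 3 constructs a hard kernel, and Section 4 derives the margin and dimension bounds from it. Section 5 gives the mapping for smaller budgets, and Section 6 proves the matching lower bound. Section 7 lists what remains open.

## 2. Notation and definitions

Examples are drawn from a distribution $D$ on a finite set $X$ and have labels $\ell(x)\in\{-1,1\}$. Kernels are normalized, so $K(x,y)=\phi(x)\cdot\phi(y)$ with $\|\phi(x)\|=1$. A problem has *margin $\gamma$* if some unit vector $w$ satisfies $\ell(x)\,w\cdot\phi(x)\ge\gamma$ on the support of $D$. Throughout, $N=1/(\varepsilon\gamma^2)$, $\gamma\le1/4$, $\varepsilon\le 1/2$, and $c,C$ are positive absolute constants.

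A *$q$-call construction* is a randomized algorithm that knows $X,\varepsilon,\gamma$ and sees no labels. It draws landmarks $x_1,\dots,x_m$ independently from $D$, adaptively reads at most $q$ values $K(x_i,x_j)$, and outputs a mapping

$$F(x)=g\big(x,K(x,x_1),\dots,K(x,x_m)\big)\in R^d .$$

The numbers $m,q,d$ do not depend on $X$. There is no restriction on $g$ or on computation.

Whenever margins are discussed, we take $F(x)\neq0$ and rescale it to unit length. The mapping has *error $\varepsilon$ at margin $\rho$* if some unit vector $u$ satisfies $\Pr_x[\ell(x)\,u\cdot F(x)<\rho]\le\varepsilon$. It has *hinge loss $\varepsilon$ at margin $\rho$* if some $u$ with $\|u\|\le1$ satisfies

$$E_x\big[(1-\ell(x)\,u\cdot F(x)/\rho)_+\big]\le\varepsilon .$$

The latter implies error $2\varepsilon$ at margin $\rho/2$. A construction *achieves* a guarantee if, on every problem with margin $\gamma$, the guarantee holds with probability at least $1/2$.

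For a function $f$ and a finite set $S$, we write $f(S)$ for the average of $f$ over $S$.

## 3. A hard kernel

We want a small graph in which the neighborhood of a vertex is a union of many cliques, any one of which could determine its label. We use lines in the directions of the moment curve, as in Wenger (1991).

Let $p\ge3$ be prime and $V=\mathbb F_p^3$. For $a\in\mathbb F_p$ let $v_a=(1,a,a^2)$. A *line* is a set $x+\mathbb F_pv_a$. Two distinct points are *neighbors* if they lie on a common line. For a line $B$, let $B'=B+(0,0,1)$.

**Lemma 1.** *(a) A point outside a line has at most one neighbor on it. The lines $B$ and $B'$ are disjoint, and no point of $B$ is a neighbor of a point of $B'$.*

*(b) If $f$ maps $V$ into the unit ball of a Euclidean space and $B$ is a uniformly random line, then*

$$E\|f(B)-f(V)\|^2\le 2/p,\qquad E\|f(B)-f(B')\|^2\le 8/p .$$

**Proof** A point outside a line with two neighbors on it would give a triangle with three distinct directions. But any three of the $v_a$ are linearly independent. Next, suppose $(0,0,1)+\alpha v_a=\beta v_b$. The first coordinate gives $\alpha=\beta$, and the second gives $\alpha=0$ or $a=b$. The third then gives $1=0$. This proves (a).

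For (b), expand $f$ in additive characters. Averaging along $v_a$ keeps the frequency $\xi$ if $\xi\cdot v_a=0$ and removes it otherwise. For $\xi\ne0$, at most two values of $a$ satisfy this equation. Parseval's identity gives the first bound. The second follows because $B'$ is also a uniformly random line. □

Let $X=[G]\times V$, with $D$ uniform. For each $v\in V$ choose an independent uniform permutation $\pi_v$ of $[G]$. *Copy $i$* consists of the points $(\pi_v(i),v)$, and we identify it with $V$.

In each copy $i$ choose an independent uniform line $B_i$. Mark the sets $B_i$ and $B_i'$. For each $z\in B_i\cup B_i'$, also mark the set consisting of $z$ and its neighbors outside $B_i\cup B_i'$. By Lemma 1(a), each point $x$ lies in $j(x)\le2$ marked sets. With orthonormal vectors $e_0,e_S,e_x$, define

$$\phi(x)=\frac1{\sqrt3}\Big(e_0+\sum_{\text{marked }S\ni x}e_S+\sqrt{2-j(x)}\,e_x\Big).$$

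For $x\in B_i\cup B_i'$ and $y\ne x$, this gives

$$K(x,y)=\begin{cases}2/3&\text{if $y$ is a neighbor of $x$ in copy $i$,}\\ 1/3&\text{otherwise.}\end{cases}\tag{1}$$

Thus the row of $x$ does not reveal which line through $x$ was chosen.

Call a copy *touched* if the construction reads $K(x,y)$ for two distinct points of that copy.

**Lemma 2.** *Each copy is touched with probability at most $30qp^3/G^2$.*

*Moreover, condition on the permutations, the landmarks, the construction's coins, the answers to its calls, and the lines of the touched copies. Then the lines of the untouched copies are independent and uniform. For each untouched copy $i$ there is a function $f_i:V\to R^d$, fixed by the conditioning, such that $F=f_i$ on $B_i\cup B_i'$.*

**Proof** Fix $v$ and all randomness except $\pi_v$. Each call can be answered with at most one test of the form "is $\pi_v(i)=j$?", and we never repeat a test. The times of the first $s$ successful tests determine those tests. Any $s$ distinct tests all succeed with probability at most $(G-s)!/G!\le(e/G)^s$. Hence, with $z=e^2q/G$,

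$$\Pr[\text{at least $s$ successes}]\le\binom qs(e/G)^s\le(z/s)^s .$$

Sum over $s\ge 1$, bounding the probability by $1$ for $s\le 2z$ and by $z2^{1-s}$ for $s>2z$. The expected number of successes is at most $4z\le30q/G$. This bounds the expected number of copies touched at their point $v$. Summing over $v$ and using the symmetry among copies proves the first claim.

Given the permutations, landmarks and coins, whether a particular sequence of answers occurs depends only on the lines of the copies it touches. The other lines therefore remain independent and uniform. Finally, define $f_i$ by applying $g$ to each point of copy $i$ and the row (1). □

We now choose the target. Let $1\le k\le1/(15\gamma^2)$ be an integer, and suppose

$$\varepsilon\le\frac1{10p^3},\qquad q\le\frac{10^{-7}k^2}{\varepsilon^2p^9}.\tag{2}$$

Set $G=\lfloor k/(10\varepsilon p^3)\rfloor\ge k$. Take signs $\sigma_1,\dots,\sigma_k$ independent of everything else, and let $L_i=B_i$ if $\sigma_i=1$ and $L_i=B_i'$ otherwise. Label $L_1\cup\dots\cup L_k$ positive and all other points negative. The vector $-e_0+2\sum_{i\le k}e_{L_i}$ has margin $1/\sqrt{3(1+4k)}\ge\gamma$.

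By (2) and Lemma 2, each copy is touched with probability at most $0.01$. Also $\varepsilon|X|\le k/10$. So if the construction achieves error $\varepsilon$, Markov's inequality shows that the following *good event* has probability at least $0.4$:

> At most $k/10$ of the first $k$ copies are touched, and the promised separator fails on at most $k/10$ points of $X$.

Nothing in this section requires a bound on $m$.

## 4. On the necessity of the kernel matrix

### 4.1. Preserving the margin

In an untouched copy, the two lines have nearly the same mean feature vector. A separator with large margin cannot distinguish many such pairs at once.

**Theorem 1.** *Let $\rho\le\gamma$ and $\varepsilon\le c(\rho/\gamma)^6$. Every $q$-call construction that achieves error $\varepsilon$ at margin $\rho$ has*

$$q\ge c\,(\rho/\gamma)^{18}\,\frac{1}{\varepsilon^2\gamma^4}.$$

**Proof** Take $k=\lfloor1/(15\gamma^2)\rfloor\ge1/(30\gamma^2)$ and a prime $p$ with $800(\gamma/\rho)^2<p\le1600(\gamma/\rho)^2$. If the conclusion fails and $c$ is small enough, then (2) holds. Choose the signs $\sigma_i$ uniformly and independently.

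Let $\delta_i=f_i(B_i)-f_i(B_i')$ if copy $i$ is untouched, and $\delta_i=0$ otherwise. Lemmas 1 and 2 give $E\|\delta_i\|^2\le8/p$. Let $\psi$ clip a real number to $[-2\rho,2\rho]$, and define

$$Y=\sup_{\|u\|\le1}\sum_{i\le k}\sigma_i\,\psi(u\cdot\delta_i)\ \ge 0 .$$

On the good event, at least $0.8k$ of these copies are untouched and contain no failure, and each of them contributes $2\rho$. Touched copies contribute $0$. Each of the at most $0.1k$ others contributes at least $-2\rho$. Thus $EY\ge0.4\cdot1.4\rho k$.

On the other hand, a 1-Lipschitz map does not increase Rademacher averages (Ledoux and Talagrand, 1991), so

$$EY\le E\Big\|\sum_{i\le k}\sigma_i\delta_i\Big\|\le\sqrt{8k/p}.$$

It follows that $\rho^2\le26/(kp)\le780\gamma^2/p$, contrary to the choice of $p$. □

**Corollary 1.** *For $\varepsilon\le c$, the least number of calls with which a construction can achieve error $\varepsilon$ at margin $\gamma/4$ is $\Theta(N^2)$, and the least number of landmarks is $\Theta(N)$.*

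**Proof** The mapping $F_2$ gives both upper bounds. The lower bounds follow from Theorem 1, since we may assume $q\le m^2$. □

### 4.2. Reducing the dimension

We next allow the margin $\rho$ to be far smaller than $\gamma$, and ask for low dimension. The argument above no longer applies, because a small difference between two means may now be enough.

Instead we use a compression argument in the style of Littlestone and Warmuth (1986). We describe the separator more and more precisely by a positive definite matrix $Q$. Progress is measured by a log-determinant potential, as in second-order online learning (Cesa-Bianchi et al., 2005):

$$\Psi_u(Q)=u^TQu+\rho^2\operatorname{tr}Q-\ln\det Q .$$

The key lemma says that one correctly separated pair of lines usually lowers this potential by a large amount, whatever the dimension.

**Lemma 3.** *Let $t\ge3$ be an integer and $p\ge2\cdot10^6t^4$. Fix a function $f$ from $V$ to unit vectors in $R^d$, and a positive definite $Q$. One can declare at least a $0.999$ fraction of the lines typical, and assign to each typical line $B$ a list of at most $p^2$ positive definite matrices, so that the following holds. For every unit $u$ with $u\cdot f\ge\rho$ on $B$ and $u\cdot f\le-\rho$ on $B'$, some $Q'$ in the list satisfies $\Psi_u(Q')\le\Psi_u(Q)-t/4$.*

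**Proof** Write $Q[H]=Q^{1/2}(I+H)Q^{1/2}$. We first define matrices $Q_0=Q,Q_1,\dots,Q_t$ that do not depend on $B$ or $u$. Given $Q_j$, let

$$\hat f_j(x)=Q_j^{-1/2}f(x)\big/\|Q_j^{-1/2}f(x)\| .$$

Let $C_j$ be the average of $\hat f_j\hat f_j^T$ over $V$. Let $\lambda_j$ be its largest eigenvalue and $y_j$ a corresponding unit eigenvector, and set $Q_{j+1}=Q_j[y_jy_j^T]$.

For a line $B$, let $C_{j,B}$ be the average of $\hat f_j\hat f_j^T$ over $B$, and let $\delta_j=\hat f_j(B)-\hat f_j(B')$. Put $\beta^2=10^4t/p\le1/(200t^3)$. Call $B$ typical if

$$\|\delta_j\|^2+\|C_j-C_{j,B}\|_F^2\le\beta^2\quad\text{for all }j<t .$$

By Lemma 1(b) and Markov's inequality, this fails with probability at most $10t/(p\beta^2)=0.001$.

Let $\mathcal G_j$ consist of $\delta_j$, the vector $(C_j-C_{j,B})y_j$, and the vectors $\hat f_j(x)$ for $x\in B$. The list contains $Q_t$ and, for each $j<t$, the matrices

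$$Q_j[tC_{j,B}]\qquad\text{and}\qquad Q_j\big[-zz^T/(2\|z\|^2)\big]\quad(0\ne z\in\mathcal G_j).$$

It has at most $t(p+3)+1\le p^2$ members.

Now fix $u$ as in the statement, and fix $j<t$. Let $M=Q_j^{1/2}(uu^T+\rho^2I)Q_j^{1/2}$ and $\|z\|_M^2=z^TMz$. Then

$$\Psi_u(Q_j[H])-\Psi_u(Q_j)=\operatorname{tr}(HM)-\ln\det(I+H).\tag{3}$$

Let $\xi=Q_j^{1/2}u$. The margin condition gives $\|\hat f_j(x)\|_M\le\sqrt2\,\xi\cdot\hat f_j(x)$ for $x\in B$, and $\xi\cdot\hat f_j(x)<0$ for $x\in B'$. Hence

$$\frac1p\sum_{x\in B}\|\hat f_j(x)\|_M\le\sqrt2\,\xi\cdot\delta_j\le\sqrt2\,\|\delta_j\|_M .\tag{4}$$

There are three cases.

*Case 1: some $z\in\mathcal G_j$ has $\|z\|_M^2>t\|z\|^2$.* For the corresponding matrix in the list, (3) is at most $-t/2+\ln2\le-t/4$.

In the other two cases, $\|z\|_M\le\sqrt t\,\|z\|$ for all $z\in\mathcal G_j$. In particular, the left side of (4) is at most $\sqrt{2t}\,\beta$.

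*Case 2: $\lambda_j<1/(2t)$.* The matrix $H=tC_{j,B}$ has trace $t$ and eigenvalues in $[0,1]$, so $\ln\det(I+H)\ge t\ln2$. Also

$$\operatorname{tr}(HM)=\frac tp\sum_{x\in B}\|\hat f_j(x)\|_M^2\le t\cdot\sqrt t\cdot\sqrt{2t}\,\beta\le t/10 .$$

Again (3) is at most $-t/4$.

*Case 3: $\lambda_j\ge1/(2t)$.* We have $\lambda_jy_j=C_{j,B}y_j+(C_j-C_{j,B})y_j$. The first term is an average over $B$ of the vectors $\hat f_j(x)$, with coefficients in $[-1,1]$. Therefore $\lambda_j\|y_j\|_M\le(\sqrt2+1)\sqrt t\,\beta$, which gives $\|y_j\|_M^2\le1/8$. By (3), $\Psi_u(Q_{j+1})\le\Psi_u(Q_j)-1/2$.

If Case 3 holds for every $j<t$, we use $Q_t$. Otherwise, consider the first $j$ at which Case 1 or Case 2 holds. Then $\Psi_u(Q_j)\le\Psi_u(Q)$, and that case supplies the required matrix. □

**Theorem 2.** *Let $\rho\le1/2$, $s=2+\gamma^2d\ln(1/\rho)$ and $T=s\ln(s/\gamma)$, and suppose $\varepsilon\le cT^{-12}$. Every $q$-call construction that achieves error $\varepsilon$ at margin $\rho$ in dimension $d$ has*

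$$q\ge c\,T^{-36}\,\frac1{\varepsilon^2\gamma^4}.$$

**Proof** Take $k=\lfloor1/(15\gamma^2)\rfloor$, all $\sigma_i=1$, $t=\lceil CT\rceil$, and a prime $p$ between $2\cdot10^6t^4$ and $4\cdot10^6t^4$. Put

$$J=\big\lfloor(4+8d\ln(1/\rho))/t\big\rfloor .$$

Then $J/k\le240s/t$ and $\ln(kp^2)=O(\ln C+\ln(s/\gamma))$. So we can fix $C$ large enough that $J\ln(kp^2)\le k/10$. If the conclusion fails and $c$ is small enough, then (2) holds.

For any unit $u$ we have $\Psi_u(I)\le1+d$. Minimizing over each eigenvalue shows that $\Psi_u(Q)\ge d-2d\ln(1/\rho)$ for every $Q$. Starting from $I$, the potential can therefore fall by $t/4$ at most $J$ times.

Condition as in Lemma 2. A *description* is a sequence of at most $J$ distinct untouched copies among the first $k$, each paired with an index in $[p^2]$. It defines a matrix as follows: start from $I$, and for each copy $i$ in turn, select the indexed member of the list that Lemma 3 assigns to $f_i$, the current matrix and $B_i$. Descriptions for which some step is undefined are ignored. There are at most $2(kp^2)^J\le2e^{k/10}$ descriptions.

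The matrix of a fixed description depends only on the lines of the copies it names. The lines of the other untouched copies are independent of that matrix and of each other. So the probability that at least $k/2$ of those among the first $k$ are atypical for it is at most $2^k(0.001)^{k/2}$. By a union bound, with probability at least $0.85$ this happens for no description.

There is thus an outcome in which this holds together with the good event. Let $u$ be the promised separator. For any description, at most $k/10$ of the first $k$ copies are touched, at most $k/10$ contain a failure, at most $k/10$ have been used, and fewer than $k/2$ of the rest are atypical. Some copy remains, and Lemma 3 applied to it lowers $\Psi_u$ by $t/4$. We can therefore take $J+1$ steps from $I$, a contradiction. □

If $d\le\gamma^{-2}\,\mathrm{polylog}\,N$ and $\rho\ge1/\mathrm{poly}(N)$, then $T=\mathrm{polylog}\,N$ and the bound is $\tilde\Omega(N^2)$. Some restriction on $\varepsilon$ is necessary here, since $F_1$ has dimension $O(\gamma^{-2}/\varepsilon)$ and makes no calls.

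### 4.3. Mappings with no margin

The dependence on $\varepsilon$ survives even if the features and the separator use unlimited precision. We need a theorem of Forster (2002): given at least $n$ vectors in $R^n$, any $n$ of which are linearly independent, there is an invertible linear map after which their normalizations have average outer product $I/n$.

**Theorem 3.** *Let $\varepsilon\le cd^{-6}$. Every $q$-call construction that achieves linear separability with error $\varepsilon$ in dimension $d$ has $q\ge c/(\varepsilon^2d^{18})$.*

**Proof** Take $k=1$, $\sigma_1=1$, $n=d+1$, and a prime $p$ between $100n^2$ and $200n^2$. If the conclusion fails and $c$ is small enough, then (2) holds. On the good event, copy 1 is untouched and no point is misclassified. It is therefore enough to show that, for any fixed $f:V\to R^d$, at most a $0.2$ fraction of lines $B$ have the images of $B$ and $B'$ separated by a halfspace.

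Append a constant coordinate, so that all these separations can be made strict and homogeneous. Perturb the vectors into general position while keeping the finitely many separations. Then apply Forster's theorem to obtain unit vectors $\hat f(x)$.

Let $\delta=\hat f(B)-\hat f(B')$, and let $C_B$ be the average of $\hat f\hat f^T$ over $B$. If a unit $u$ is positive on $B$ and negative on $B'$, then

$$1/n-\|C_B-I/n\|_F\le u^TC_Bu\le u\cdot\hat f(B)\le\|\delta\| .$$

Thus $\|\delta\|^2+\|C_B-I/n\|_F^2\ge1/(2n^2)$. By Lemma 1(b), this has probability at most $20n^2/p\le0.2$. □

## 5. A mapping for smaller budgets

We now give a mapping that interpolates between $F_1$ and $F_2$. It orthogonalizes against as many landmarks as the budget allows, and applies a rescaled $F_1$ to what is left.

We use the following matrix Chernoff bound (Tropp, 2012). Take $r$ independent positive semidefinite matrices of dimension at most $m$, each with mean $I$ and norm at most $R$. Their average has an eigenvalue below $1/2$ with probability at most $me^{-r/(8R)}$.

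**Theorem 4.** *For every $q\ge0$, there is a $q$-call construction with $m=\lceil8N\rceil$ landmarks that achieves hinge loss $\varepsilon$ at a margin*

$$\rho\ge c\gamma\min\Big\{1,\ \frac1N\sqrt{\frac{q+N}{\ln N}}\Big\}.$$

**Proof** Choose $r=\lfloor q/m\rfloor$ *pivots* independently and uniformly from the landmarks, and read their rows. Let $\Pi$ be the projection onto the span of their images, and let $\chi(x)=(I-\Pi)\phi(x)$. The pivot rows and $F_1(x)$ determine orthonormal coordinates for $\Pi\phi(x)$. They also determine each product

$$\chi(x)\cdot\chi(x_i)=K(x,x_i)-\Pi\phi(x)\cdot\Pi\phi(x_i).$$

Let $\Sigma$ and $\Sigma_r$ be the averages of $\phi\phi^T$ over the landmarks and the pivots. Put $\eta=\min\{1,16\ln(8m)/r\}$, with $\eta=1$ if $r=0$. We claim that with probability at least $7/8$, every $v$ orthogonal to the pivots satisfies $v^T\Sigma v\le\eta\|v\|^2$.

This is immediate if $\eta=1$. Otherwise apply the Chernoff bound, on the span of the landmarks, to the matrices

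$$(\Sigma+\eta I)^{-1/2}(\phi\phi^T+\eta I)(\Sigma+\eta I)^{-1/2},$$

which have norm at most $2/\eta$. It gives $\Sigma+\eta I\preceq2(\Sigma_r+\eta I)$, and the claim follows.

Let $\Lambda=m\eta$. By the claim, the vector

$$\Big(\Pi\phi(x),\ \Lambda^{-1/2}\big(\chi(x)\cdot\chi(x_i)\big)_{i\le m}\Big)$$

has length at most $1$. Define $F(x)$ by adding one coordinate to bring its length to $1$.

To find a separator, we use a mean-square version of the potential argument of Balcan et al. (2006). Let $w$ be the unit target, and define

$$w_0=0,\qquad\alpha_i=(w-w_{i-1})\cdot\phi(x_i),\qquad w_i=w_{i-1}+\alpha_i\phi(x_i).$$

Then $\|w-w_i\|^2=\|w-w_{i-1}\|^2-\alpha_i^2$, so $\sum_i\alpha_i^2\le1$ and $\|w_i\|\le2$. Each $x_i$ is independent of $w_{i-1}$. Hence, by Markov's inequality, with probability at least $7/8$ some $j<m$ satisfies

$$E_x\big[((w-w_j)\cdot\phi(x))^2\big]\le8/m\le\varepsilon\gamma^2 .$$

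Let $\alpha=(\alpha_1,\dots,\alpha_j,0,\dots,0)$, and set

$$u=\frac{(\Pi w_j,\sqrt\Lambda\,\alpha,0)}{\sqrt{4+\Lambda}},\qquad\rho=\frac{\gamma}{2\sqrt{4+\Lambda}} .$$

Then $\|u\|\le1$ and $u\cdot F(x)/\rho=2w_j\cdot\phi(x)/\gamma$. With $z=|(w-w_j)\cdot\phi(x)|/\gamma$, the hinge loss at $x$ is at most $(2z-1)_+\le z^2$, so its mean is at most $\varepsilon$. Finally, $\Lambda=O(N^2\ln N/(q+N))$. □

## 6. On the optimality of the trade-off

The kernel of Section 3 gives up a copy as soon as one call lands inside it, and this loses powers of $\gamma/\rho$. To match Theorem 4, we need a kernel that remains hard after many informative calls. We obtain one by giving each point independent Poisson memberships in large and small clusters. Conditioned on a set of calls that found no overlap, each cluster is then a random independent set in the graph of calls.

A *Poisson field of rate $\lambda$* assigns independent Poisson($\lambda$) counts to the vertices of a graph. The next lemma says that a sparse field is well hidden inside a denser one, even after such conditioning. Its proof uses the principle that contraction in transportation distance bounds eigenvalues (Chen, 1998). The Markov chain involved is related to the field dynamics of Chen et al. (2021).

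**Lemma 4.** *Consider a finite graph of maximum degree at most $\Delta$, and let $0<\nu\le\lambda\le1/(2\Delta)$. Let $A,B,B'$ be independent Poisson fields of rates $\lambda,\nu,\nu$, conditioned on the union of their supports being an independent set. If $f$ takes values in a Euclidean unit ball, then*

$$E\,\big\|E[f(A+B)-f(A+B')\mid B,B']\big\|^2\le16\nu/\lambda .$$

**Proof** Let $\mathcal H(U,\theta)$ be the law of a Poisson field of rate $\theta\le\lambda$ on a vertex set $U$, conditioned to have independent support. We measure distances between laws by $\ell_1$ transportation cost.

Let $\tau$ be the largest distance between $\mathcal H(U,\theta)$ and $\mathcal H(U\setminus\{y\},\theta)$, over all $U$ and $y$. Under the first law, the count at $y$ has mean at most $\theta$. If that count is zero, the rest of the field has the second law. If it is positive, at most $\Delta$ further vertices are excluded. Thus $\tau\le\theta+\theta\Delta\tau$, and so $\tau\le2\theta$.

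Put $Y=(B,B')$ and $R=A+B$. Given $Y$, the field $A$ has law $\mathcal H(U,\lambda)$, where $U$ consists of the vertices with no neighbor in the support of $Y$. Adding one unit to $Y$ therefore moves the conditional law of $R$ by at most $1+2\lambda\Delta\le2$.

Given $R$, the field $B$ keeps each unit of $R$ independently with probability $\nu/(\lambda+\nu)$. Independently, $B'$ has law $\mathcal H(U',\nu)$, where $U'$ consists of the vertices with no neighbor in the support of $R$. Adding one unit to $R$ therefore moves the conditional law of $Y$ by at most $\nu/\lambda+2\nu\Delta\le2\nu/\lambda$.

Any two admissible configurations are joined, through their pointwise minimum, by an $\ell_1$ geodesic of admissible configurations. So if $\mathcal Tf=E[f(R)\mid Y]$, the operator $\mathcal T\mathcal T^*$ multiplies Lipschitz constants by at most $\kappa=4\nu/\lambda$. For a Lipschitz function $\psi$ of mean zero, this gives $\|(\mathcal T\mathcal T^*)^j\psi\|_2=O(\kappa^j)$ as $j\to\infty$. Such functions are dense among mean-zero functions, and $\mathcal T\mathcal T^*$ is self-adjoint. By the spectral theorem, $\|\mathcal T\|^2\le\kappa$ on mean-zero functions.

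Applying this to each coordinate of $f$ gives $E\|\mathcal Tf-Ef(R)\|^2\le\kappa$. The conditional expectation in the statement equals $\mathcal Tf(B,B')-\mathcal Tf(B',B)$. Since $B$ and $B'$ are exchangeable, its mean square is at most $4\kappa$. □

**Theorem 5.** *Let $m\ge N$, $\varepsilon\le1/30$ and $\gamma\le c/\ln m$. If a $q$-call construction with at most $m$ landmarks achieves hinge loss $\varepsilon$ at margin $\rho$, then*

$$\rho\le C(\ln m)^5\,\gamma\,\frac{\sqrt{q+N}}N .$$

**Proof** We may assume there are exactly $m$ landmarks. Set

$$h=\lceil2\ln(100m)\rceil,\quad k=\Big\lfloor\frac1{100h^2\gamma^2}\Big\rfloor,\quad n=\Big\lfloor\frac k{14\varepsilon}\Big\rfloor,\quad r=h^2+\Big\lceil\frac{15000h^3q}n\Big\rceil,$$

and let $\lambda=h/r$ and $\nu=1/n$. The hypotheses give $k\ge1$ and $2k\le n\le m$.

*The kernel.* There are $r$ *large* clusters, each of rate $\lambda$, and $n$ *small* clusters, each of rate $\nu$. A *type* is a vector $(z_a)_a$ of independent Poisson counts with these rates, one for each cluster. Its *size* $\sum_az_a$ is Poisson with mean $h+1$, and exceeds $4h$ with probability at most $e^{-h}$.

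Let $D$ be uniform on a large set $X$. Give each point an independent type, conditioned to have size at most $4h$. For $x\ne y$ let

$$K(x,y)=\frac{1+\sum_az_a(x)z_a(y)}{1+16h^2},$$

and let $K(x,x)=1$. This is a kernel: scale the vector $(1,z(x))$ by $(1+16h^2)^{-1/2}$ and complete it to a unit vector with a private coordinate.

Take independent uniform signs $\sigma_1,\dots,\sigma_k$. Select small cluster $2i-1$ if $\sigma_i=1$, and small cluster $2i$ otherwise. A point is positive if it has a nonzero count in a selected cluster. Weight $-1$ on the constant coordinate and weight $2$ on each selected cluster give margin at least $((1+4k)(1+16h^2))^{-1/2}\ge\gamma$.

We let $|X|\to\infty$, and $o(1)$ refers to this limit. At a cost of $0.01$ in probability, we may assume that the landmarks are distinct and have independent *unconditioned* types. The construction is extended arbitrarily to inputs that it could not otherwise receive. Let $Z_a$ be the field of counts of cluster $a$ on the landmarks, and write $Z_S=\sum_{a\in S}Z_a$.

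*Test points.* For a set $S$ of fewer than $4h$ large clusters and a small cluster $b$, let $(S,b)$ be the type with count $1$ on $S\cup\{b\}$ and $0$ elsewhere. Let $\mu$ be the law that includes each large cluster in $S$ independently with probability $\lambda/(1+\lambda)$, conditioned on $|S|<4h$. This conditioning event has probability at least $0.99$. We use three facts.

1. Under $\mu$, each large cluster belongs to $S$ with probability at most $\lambda$.
2. Two independent sets from $\mu$ are nested with probability at most $3(1-\lambda/2)^r\le1/(4m)$.
3. The type $(S,b)$ has probability at least $\mu(S)/(6n)$. Indeed, the small clusters have the required counts with probability $\nu/e$, and no large count exceeds $1$ with probability at least $1-r\lambda^2/2\ge1/2$.

The row of a non-landmark point of type $(S,b)$ is determined by $Z_S+Z_b$. Let $f(R)$ be the average over $x\in X$ of the normalized output of $g$ on $x$ and the row determined by $R$. The types of non-landmarks are independent of $g$, and there are finitely many test types. By Chebyshev's inequality, with probability $1-o(1)$, every test type has $D$-mass at least $\mu(S)/(7n)$, and the mean of $F$ over that type is within $o(1)$ of $f(Z_S+Z_b)$.

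*Conditioning on the calls.* Assume for now that $r\le n$, so that $\nu\le\lambda$. Regard each call between distinct landmarks as an edge, and let $\Delta=\lfloor1/(2\lambda)\rfloor\ge1/(4\lambda)$. For the analysis, we *expose* the type of a landmark when it has taken part in $\Delta$ calls, or when a call finds that it shares a cluster with another landmark. If an exposed type has size above $4h$, we halt. Halting has probability at most $0.01$.

Fix the coins and the identities of the landmarks. A history of answers and exposures specifies the exposed types. Beyond that, it says only that no cluster contains both ends of an edge with an unexposed end. This is a separate condition on each cluster. Given the history, the fields $Z_a$ are therefore independent. On the unexposed landmarks, $Z_a$ has law $\mathcal H(U_a,\theta)$, where $\theta$ is its rate and $U_a$ consists of the unexposed landmarks with no exposed neighbor in cluster $a$.

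In particular, a call with an unexposed end finds a shared cluster with probability at most $4h\lambda$. The expected number of exposed landmarks is thus at most $2q/\Delta+8h\lambda q\le16h\lambda q$. Call a small cluster *fresh* if it has no exposed member. By symmetry among the small clusters, the probability that we do not halt and a given one is not fresh is at most

$$4h\cdot16h\lambda q/n=64h^3q/(rn).$$

*Compatible pairs.* Fix $i\le k$, and write $b=2i-1$ and $b'=2i$. Let $W_S$ be the indicator of the following event:

- we did not halt, and both $b$ and $b'$ are fresh;
- no edge joins the supports of $Z_b$ and $Z_{b'}$;
- no edge joins the supports of $Z_b+Z_{b'}$ and $Z_S$.

Condition on a history satisfying the first item. A union bound over edges shows that the second fails with probability at most $2q\nu^2$. For $S\sim\mu$, the third fails with probability at most $4q\nu\cdot4h\lambda$, by Fact 1. So $\omega_i=E_{S\sim\mu}W_S$ satisfies

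$$E[1-\omega_i]\le0.01+146h^3q/(rn)\le0.02 .\tag{5}$$

Define

$$\Gamma_S=W_S\big(f(Z_S+Z_b)-f(Z_S+Z_{b'})\big),\qquad\delta_i=E_{S\sim\mu}\Gamma_S .$$

We claim that

$$E\|\delta_i\|^2\le17r/n.\tag{6}$$

Condition on the final history, which fixes $f$. We may assume that we did not halt and that $b,b'$ are fresh. For $a\in S$, write $E_a$ for expectation over $Z_a$ alone, and fix the fields of all other large clusters.

Let $I$ indicate that no edge joins the supports of two different fields among $Z_a,Z_b,Z_{b'}$. Then $W_S$ is $I$ times an indicator that does not involve $Z_a$. Conditioned on $I=1$, the unexposed parts of $Z_a,Z_b,Z_{b'}$ have exactly the law of Lemma 4 on the graph induced by $U_a$. Absorb the remaining, fixed part of $Z_S$ into $f$, and let $H(Z_b,Z_{b'})$ be the conditional expectation appearing in that lemma. With $\zeta=E_aI\le1$, we have $\|E_a\Gamma_S\|\le\zeta\|H\|$. Consequently

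$$E\|E_a\Gamma_S\|^2\le E\big[\zeta\|H\|^2\big]\le E\big[\|H\|^2\mid I=1\big]\le16\nu/\lambda .$$

If $S$ and $S'$ are not nested, choose $a\in S\setminus S'$ and $a'\in S'\setminus S$. Independence of the fields and the Cauchy–Schwarz inequality give

$$E[\Gamma_S\cdot\Gamma_{S'}]=E\big[(E_a\Gamma_S)\cdot(E_{a'}\Gamma_{S'})\big]\le16\nu/\lambda\le16r/n .$$

By Fact 2, nested pairs contribute at most $1/m\le1/n$ to $E\|\delta_i\|^2$. This proves (6).

If instead $r>n$, take $W_S=1$ for all $S$. Then (5) is trivial, and (6) follows from $\|\delta_i\|\le2$.

*The margin.* Suppose $u$ has hinge loss at most $\varepsilon$ at margin $\rho$. Let $L_b$ be its mean loss on type $(S,b)$, averaged over $S\sim\mu$. The lower bound on the masses of test types gives $\sum_bL_b\le7n\varepsilon\le k/2$. Every point satisfies $\ell(x)\,u\cdot F(x)\ge\rho(1-\mathrm{loss}(x))$, so

$$\sigma_i\,u\cdot\delta_i\ge\rho\,(2\omega_i-L_{2i-1}-L_{2i})-o(1).$$

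By (5), $\sum_i\omega_i\ge k/2$ with probability at least $0.96$. Hence, with probability at least $0.4$,

$$\Big\|\sum_{i\le k}\sigma_i\delta_i\Big\|\ge\rho k/2-o(1).$$

The signs are independent of the $\delta_i$, so by (6) the mean square of the left side is at most $17kr/n$. Letting $|X|\to\infty$ gives $\rho^2\le170r/(kn)$.

Finally, $k=\Omega(1/(h^2\gamma^2))$, $n=\Omega(N/h^2)$ and $r=O(h^5(1+q/N))$. Therefore $\rho^2=O(h^9\gamma^2(q+N)/N^2)$. □

## 7. Conclusions and open problems

Among label-free mappings that compare a new example only with landmarks, the construction of Balcan, Blum and Vempala preserves the margin with the fewest kernel calls possible, up to a constant factor. It is also optimal up to polylogarithmic factors for reaching dimension $\tilde O(1/\gamma^2)$, when $\varepsilon\le1/\mathrm{polylog}\,N$ and an inverse-polynomial margin is required. In hinge loss, and in the range of Theorem 5, the attainable margin grows as the square root of the number of calls.

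Three questions remain. First, for error at a margin, Theorem 1 is tight only when $\rho=\Omega(\gamma)$. We do not know whether the trade-off of Theorem 5 holds for that measure. Second, Theorem 3 does not capture the dependence on $\gamma$. Removing the factor $\ln(1/\rho)$ from Theorem 2 would settle it.

Third, our proofs use the fact that landmarks are compared only in advance. A mapping that could compare the neighbors of $x$ with each other after seeing $x$ would defeat both of our hard kernels, so the lower bounds here do not apply to that model.
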